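\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\gdec}{\gamma_{\mathrm{dec}}}
\newcommand{\Reg}{\mathrm{Regret}}

\begin{document}

\title{Decentralized Regret-optimal Estimation and Control\\ Need Unbounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study teams of agents which use local information to compete against a centralized clairvoyant policy in a linear time-varying system. For one agent, Goel and Hassibi attain the optimal regret with $3n$ states in estimation and $2n$ states in control, where $n$ is the dimension of the system, and they propose a decentralized extension. We show that with two agents no bound independent of the horizon $T$ is possible. In estimation, there are two-state systems in which both agents need $\lfloor T/2\rfloor$ states to come within any prescribed factor of the best decentralized regret. In control, $N$ agents can come within a factor $N$ using $2n$ states each, but exact optimality can require $\Omega(T)$ states, and a factor $1+\varepsilon$ can require $2^{\Omega(\min\{n,\varepsilon^{-1/2}\})}$ states. For uniformly stable control systems, the worst-case loss from using $d$ states per agent is $\Theta(d^{-2})$. The lower bounds hold for nonlinear algorithms with continuous state updates.
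\end{abstract}

\section{Introduction}
Optimal filters and controllers for linear systems are practical because they summarize the past in a state of fixed dimension. This is true of the Kalman filter, the Linear Quadratic Regulator, and their $H_\infty$ counterparts. Goel and Hassibi \cite{gh} showed that it remains true when the objective is worst-case \textit{regret}, the excess cost over a clairvoyant noncausal policy per unit of disturbance energy. In a time-varying system with $n$ states, their regret-optimal filter has $3n$ states and their regret-optimal controller has $2n$, however long the horizon. Predictions and delay only enlarge the state by a fixed amount.

Their paper closes by proposing that the same techniques be used to design decentralized controllers, which have local information and compete against a centralized controller. One might expect this to succeed at least when the agents do not affect each other's observations. The design problem is then convex, and linear policies are optimal. Moreover, in the models we consider, the corresponding $H_2$ problems are solved exactly by $n$ states per agent.

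In this paper we show that the state-space theory nevertheless stops at one agent. We ask how many states the agents need in order to approach the regret they could achieve with unlimited memory. The answer can be as large as the horizon allows. In our examples the benchmark uses only a few linear functions of the past, but agents who cannot communicate must replay their whole history in order to make their errors cancel.

\subsection{Contributions of this paper}
Let $\gdec^2$ be the optimal worst-case regret of $N$ decentralized agents, and let $\gamma_d^2$ be the optimum when each has $d$ states. We obtain three groups of results.

First, in estimation, bounded memory gives no approximation guarantee at all. With $N=n=2$ and scalar observations, the ratio $\gamma_d/\gdec$ can be arbitrarily large for all $d<\lfloor T/2\rfloor$ (Theorem \ref{thm-est}). This threshold is exact.

Second, control behaves differently: we always have $\gamma_{2n}^2\le N\gdec^2$ (Theorem \ref{thm-factor}). However, exact optimality can require $T/2-1$ states, even for two agents with decoupled dynamics of fixed dimension (Theorem \ref{thm-two}). With eight agents, a factor $1+\varepsilon$ can require $2^{\Omega(\min\{n,\varepsilon^{-1/2}\})}$ states (Theorem \ref{thm-exp}). Hence no approximation scheme has order polynomial in $n$ and $1/\varepsilon$.

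Third, in uniformly stable systems with bounded coefficients and input dimensions, $\gamma_d^2-\gdec^2=O(d^{-2})$ in both estimation and control, uniformly in $T$, $n$ and $N$. We give a matching lower bound for control (Theorem \ref{thm-stable}).

\subsection{Related work}
Centralized regret-optimal filters and controllers were derived for time-varying systems in \cite{gh} and for time-invariant systems in \cite{sh,sglh}. Regret against a better-informed controller under information constraints was studied in \cite{martinelli,gupta}. These works give numerical synthesis methods; our concern is the order of the algorithms that any method can produce.

Finite-order solutions are known for $H_2$ state feedback over posets \cite{shah} and for $H_\infty$ control with nested information \cite{scherer,lessard}. The closest negative results we know are those of Whittle and Rudge \cite{whittle}, whose two-agent LQG problem has no finite-order optimal linear solution (see also \cite{mahajan}), and Megretski \cite{megretski}, whose diagonal $H_\infty$ model matching problem has an irrational optimum. Theorem \ref{thm-two} is a finite-horizon counterpart of these examples for regret. They concern exact optimality of linear policies, whereas our other lower bounds show that even approximation is expensive, and that continuous nonlinear memory does not help. Convergent finite impulse response approximations of structured controllers were developed in \cite{qi}; Theorem \ref{thm-stable} gives a sharp rate in our setting.

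We borrow two standard tools. The Borsuk--Ulam theorem is used as in the theory of nonlinear widths \cite{devore}. Banded approximations are obtained by averaging modulated copies of a matrix, as in \cite{grochenig}.

\section{Preliminaries}
Time runs over $t=0,\ldots,T-1$, the state $x_t\in\R^n$ starts at $x_0=0$, and all system matrices are known. Norms are Euclidean or spectral. A superscript $i\in\{1,\ldots,N\}$ denotes the block of a signal which belongs to agent $i$.

In the estimation setting,
$$x_{t+1}=A_tx_t+B_tu_t,\qquad y_t=C_tx_t+v_t,\qquad s_t=L_tx_t,$$
or $y=\cH u+v$ and $s=\cL u$ in operator form. The disturbance is $w=(u,v)$. Agent $i$ computes $\hat s^i_t$ from $y^i_0,\ldots,y^i_t$. The benchmark is the centralized smoother $\hat s_{nc}=\cL\cH^*(I+\cH\cH^*)^{-1}y$, which is the value of $s$ under the disturbance of least energy consistent with $y$. Thus
$$\Reg=\|\hat s-s\|^2-\|\hat s_{nc}-s\|^2 .$$

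In the control setting,
$$x_{t+1}=A_tx_t+B_{u,t}u_t+B_{w,t}w_t,\qquad s_t=L_tx_t,$$
or $s=\cF u+\cG w$. The cost is $\|s\|^2+\|u\|^2$, so the state weight is $Q_t=L_t^\top L_t$. Agent $i$ computes $u^i_t$ from $w^i_0,\ldots,w^i_t$. The benchmark is the least cost of any control sequence, so
$$\Reg=\|s\|^2+\|u\|^2-w^\top\cG^*(I+\cF\cF^*)^{-1}\cG w .$$
The system is \textit{decoupled} if $A_t,B_{u,t},B_{w,t}$ are block diagonal across agents. The agents then interact only through the cost, and each can compute the state of its own subsystem. For $N=1$, both settings are those of \cite{gh}.

\subsection{Decentralized regret}
An algorithm, given by Borel maps, has \textit{level} $\gamma\ge 0$ if $\Reg\le\gamma^2\|w\|^2$ for all $w$. Let $\gdec$ be the infimum of the levels of decentralized algorithms.

This infimum is attained by a linear algorithm, by a known argument from team theory \cite{radner,gattami} which we recall. An algorithm at level $\gamma$ grows at most linearly. Let $w$ be centered Gaussian with covariance $\Sigma$ of trace one, and project each decision in $L^2$ onto the linear functions of $w$. By Gaussianity, the projection uses only the information available for that decision. The discarded part is uncorrelated with $w$, so the expected regret does not increase. The expected regret of a linear algorithm is convex in the algorithm and linear in $\Sigma$. The minimax theorem therefore shows that the infimum of the levels of linear algorithms is at most $\gamma$. It is attained because the linear algorithms at a given level form a compact set.

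\subsection{Algorithms with bounded memory}
An agent with inputs $z_t$ \textit{has $d$ states} if its output at time $t$ is $\pi_t(\xi_t,z_t)$, where
$$\xi_{t+1}=f_t(\xi_t,z_t)\in\R^d,\qquad \xi_0=0,$$
and each $f_t$ is continuous. Some regularity is needed, since otherwise one real number could encode the entire past.

\begin{problem}[Regret minimization with $d$ states]
Find the infimum $\gamma_d$ of the levels of decentralized algorithms in which every agent has $d$ states.
\end{problem}

\begin{lemma}\label{lem-bu}
Suppose an agent has fewer than $m$ states, its inputs before time $t$ are linear functions of $z\in\R^m$, and its inputs from time $t$ on are zero. Let $k(z)$ be any list of its outputs from time $t$ on. Then $k(z)=k(-z)$ for some $z\ne0$.
\end{lemma}
\begin{proof}
The map $z\mapsto\xi_t$ is continuous from the unit sphere of $\R^m$ to $\R^d$, where $d<m$. By the Borsuk--Ulam theorem it identifies two antipodal points, and $\xi_t$ determines $k(z)$.
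\end{proof}

Suppose the rows and columns of a matrix are labeled by times. Its \textit{cut rank} is the maximum over $t$ of the rank of the block with row times $\ge t$ and column times $<t$. A causal linear operator with cut rank $d$ has a time-varying realization with $d$ states \cite{dewilde}. In particular, a causal linear map between scalar signals never needs more than $\lfloor T/2\rfloor$ states.

\section{Decentralized regret-optimal estimation}
The estimation error is a sum over agents. Local Kalman filters therefore minimize its expectation, and local $H_\infty$ filters minimize its worst case up to a factor $N$. Both use $n$ states per agent. Regret is different, because
$$\Reg=\|\hat s-\hat s_{nc}\|^2+2(\hat s-\hat s_{nc})^\top(\hat s_{nc}-s).$$
If the agents' targets share a large component which nobody observes, the second term forces their deviations from the smoother to cancel almost exactly.

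Our approach is to isolate this effect in a static problem. For $m\ge1$ and $\omega\ge4$, define
$$\alpha=(\omega^{-j})_{j=1}^m,\qquad D=\mathrm{diag}(\omega^{2j})_{j=1}^m,\qquad M=\alpha\alpha^\top D.$$
Then $\|\alpha\|^2\le 1/15$ and $M_{ij}=\omega^{j-i}$. For arbitrary maps $k_1,k_2:\R^m\to\R^m$, let
\begin{align*}
E(z^1,z^2)&=\|z^1+z^2\|^2+\|D(z^1-z^2)\|^2,\\
J(z^1,z^2)&=\|k_1(z^1)\|^2+\|k_2(z^2)\|^2+\omega^2\left\|D\left(k_1(z^1)-k_2(z^2)-M(z^1-z^2)\right)\right\|^2 .
\end{align*}
The matrix $M$ has rank one, yet every map which keeps $J/E$ small must retain all $m$ dimensions.

\begin{lemma}\label{lem-core}
\textup{(a)} If $k_1=k_2=K$, where $K$ is the lower triangular part of $M$ including the diagonal, then $J\le3E$.

\noindent\textup{(b)} Suppose $J\le\Gamma^2E$ everywhere, with $\Gamma\ge1$. If $k_1(z)=k_1(-z)$ or $k_2(z)=k_2(-z)$ for some $z\neq0$, then $\Gamma\ge\sqrt\omega/9$.
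\end{lemma}

We realize this problem with two sensors which observe a constant parameter through a strong common interference, and obtain the following theorem.

\begin{theorem}\label{thm-est}
For every $m\ge1$ and $\rho\ge1$ there is an estimation problem with two agents, two states, scalar observations, a common scalar target $s^1=s^2$, and horizon $T=2m+1$, such that:
\begin{enumerate}
\item a linear filter with $m$ states per agent has level $\sqrt{42}$;
\item no filter in which either agent has fewer than $m$ states has level $\rho$.
\end{enumerate}
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

The number $m=\lfloor T/2\rfloor$ cannot be increased, since it suffices to realize the optimal linear filter. In this example the smoother coincides with the centralized Kalman filter, so the theorem also holds against that causal benchmark.

\section{Decentralized regret-optimal control}
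In control the benchmark is optimal for every disturbance, so regret is a squared norm and has no indefinite cross term. Each agent can therefore solve its own centralized problem at a bounded loss.

\begin{theorem}\label{thm-factor}
In every control problem with $n$ states and $N$ agents, $\gamma_{2n}^2\le N\gdec^2$.
\end{theorem}

Close to the optimum, the obstruction of Lemma \ref{lem-core} returns. We arrange for the agents to incur unavoidable regret early in the horizon. This uses up most of their allowance $\gamma^2\|w\|^2$, and what remains is essentially the form $E$.

\begin{theorem}\label{thm-two}
For every $m\ge1$ there is a decoupled control problem with two agents, scalar controls and disturbances, four states per subsystem, and horizon $T=2m+2$, such that $\gamma_{m-1}>\gdec$.
\end{theorem}

The gap in this example is very small. To obtain an inverse-polynomial gap we use a different construction. Auxiliary agents force one agent's policy to commute approximately with the shifts of a binary tree, and to reproduce its input at the root. It must then reproduce its input at every vertex. The system itself only has to store one path of the tree at a time.

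\begin{theorem}\label{thm-exp}
There are absolute constants $c,C>0$ with the following property. For every $h\ge1$ and $m=2^h-1$, there is a decoupled control problem with eight agents, at most $Ch$ states, and horizon $2m+1$, such that $\gdec\le1$ and
$$\gamma_{m-1}^2\ge\gdec^2+c/h^2 .$$
\end{theorem}
\begin{proof}[Proofs of Theorems \ref{thm-factor}--\ref{thm-exp}] See the Appendix. \end{proof}

Taking $h$ to be a small multiple of $\min\{n,\varepsilon^{-1/2}\}$ gives the exponential bound stated in the introduction.

\section{Stable systems}
The coefficients in Theorems \ref{thm-est} and \ref{thm-two} grow rapidly with the horizon, and the system in Theorem \ref{thm-exp} retains some inputs for a long time. We now exclude both features. Call a system \textit{$(\Lambda,\lambda)$-stable}, where $0<\lambda<1$, if $\|A_{t+k-1}\cdots A_t\|\le\Lambda\lambda^k$ for all $t,k$ and all other system matrices have norm at most $\Lambda$.

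We approximate the optimal algorithm by tapering its impulse response. This may change the algorithm substantially, since its impulse response need not decay. Convexity nevertheless makes the increase in regret of second order.

\begin{theorem}\label{thm-stable}
\textup{(a)} Consider a $(\Lambda,\lambda)$-stable estimation or control problem in which each agent receives at most $p$ numbers per timestep. For every $\ell\ge1$,
$$\gamma_{p\ell}^2\le\gdec^2+C/\ell^2,$$
where $C$ depends only on $\Lambda$ and $\lambda$. The bound is attained by a linear algorithm which stores the last $\ell$ inputs.

\noindent\textup{(b)} There are absolute constants $c,p,n,\Lambda>0$ such that, for every $d\ge1$, some decoupled $(\Lambda,1/2)$-stable control problem with six agents, at most $n$ states, and at most $p$ disturbance coordinates per agent has $\gdec\le1$ and
$$\gamma_d^2\ge\gdec^2+c/d^2 .$$
\end{theorem}
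\begin{proof} See the Appendix. \end{proof}

\section{Conclusion}
Regret-optimal filters and controllers have horizon-independent order for one agent, and need not have it for two. In estimation no approximation ratio survives a bound on memory. In control a factor $N$ is inexpensive, while excess regret $\varepsilon$ costs $\Theta(\varepsilon^{-1/2})$ states in the worst stable systems and can cost exponentially many in general.

We leave two questions open. First, we do not know whether, without stability, a factor $1+\varepsilon$ in control can be achieved with a number of states depending only on $n$, $N$ and $\varepsilon$. Second, all of our examples are time-varying, and time-invariant systems may admit better rates.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem-core}}
(a) The nonzero entries of $K$ are $\omega^{j-i}$ for $j\le i$. Those of $\omega D(M-K)D^{-1}$ are $\omega^{1+i-j}$ for $j>i$. Summing over diagonals, both matrices have norm at most $\sum_{l\ge0}\omega^{-l}\le4/3<\sqrt2$. Since $\|z^1\|^2+\|z^2\|^2\le E/2$, we obtain $J\le E+2E$.

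(b) By symmetry, assume $k_1(z)=k_1(-z)$. Choose $i$ to maximize $\omega^{i/2}|z_i|$ and put $a=|z_i|>0$, so that $|z_j|\le a\omega^{(i-j)/2}$ for all $j$. Let $z'$ be $z$ with coordinates $1,\ldots,i$ set to zero. Summing geometric series gives
$$\|z'\|\le2a\omega^{-1/2},\qquad \|D(z-z')\|\le2a\omega^{2i},\qquad \sum_{j<i}\omega^{j-i}|z_j|\le2a\omega^{-1/2}.$$
In particular, $E(z,z')^{1/2}\le 2\|z'\|+2\|D(z-z')\|\le5a\omega^{2i}$.

The hypothesis at $(z',z')$ gives $\|k_2(z')\|\le2\Gamma\|z'\|\le4\Gamma a\omega^{-1/2}$. The hypothesis at $(z,z')$, keeping only row $i$ of the last term of $J$, gives
$$\Big|k_1(z)_i-k_2(z')_i-\sum_{j\le i}\omega^{j-i}z_j\Big|\le5\Gamma a/\omega .$$
Together these imply $|k_1(z)_i-z_i|\le9\Gamma a\omega^{-1/2}$. The same argument applies to $-z$ with the same $i$. Since $k_1(z)=k_1(-z)$, we conclude that $2a\le18\Gamma a\omega^{-1/2}$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm-est}}
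Take $A_t=\mathrm{diag}(1,0)$, $B_0=I$, and $B_t=\mathrm{diag}(0,1)$ for $t\ge1$. Then $x_t=(\theta,a_t)$ for $t\ge1$, where $\theta,a_1,\ldots,a_{2m}$ are distinct coordinates of $u$. Put $\sigma^2=(1+2\|\alpha\|^2)^{-1}$. For $j=1,\ldots,m$, let
$$y^1_j=\omega^{2j}a_j+\alpha_j\theta+v^1_j,\qquad y^2_j=\omega^{2j}a_j-\alpha_j\theta+v^2_j,$$
$$s^1_{m+j}=s^2_{m+j}=\frac{\alpha_j\theta}{2\sigma^2}+\omega^{2j+1}a_{m+j}.$$
All other $C_t$ and $L_t$ are zero. Call a disturbance coordinate \textit{idle} if it does not appear in these equations.

Write $z^i=D^{-1}(y^i_1,\ldots,y^i_m)$ and $\delta=D(z^1-z^2)$, and define
$$\hat\theta=\sigma^2\alpha^\top\delta,\qquad \hat a_j=\frac{\omega^{2j}(y^1_j+y^2_j)}{1+2\omega^{4j}},\qquad \zeta=\Big(\frac{\theta-\hat\theta}{\sigma},a_{m+1},\ldots,a_{2m}\Big).$$
Eliminating $v^1_j,v^2_j$ and completing squares, we find
\begin{equation}\label{energy}
\|w\|^2=E_0+\|\zeta\|^2+\sum_{j=1}^m(1+2\omega^{4j})(a_j-\hat a_j)^2+\|w_{\mathrm{idle}}\|^2,
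\end{equation}
where
$$E_0=\sum_{j=1}^m\frac{\omega^{4j}(z^1_j+z^2_j)^2}{2+4\omega^{4j}}+\frac12\|\delta\|^2-\sigma^2(\alpha^\top\delta)^2,\qquad \frac E6\le E_0\le\frac E2 .$$
The variables $z^1,z^2,\zeta,(a_j-\hat a_j)_{j\le m}$ and $w_{\mathrm{idle}}$ can be chosen independently.

By (\ref{energy}), the least-energy disturbance consistent with $y$ has $\zeta=0$. On the last $m$ steps, the smoother's estimate of each target is therefore $\mu=\frac12M(z^1-z^2)$, and the target is $\mu+W\zeta$, where $W=\begin{bmatrix}\alpha/(2\sigma)&\omega D\end{bmatrix}$. Note that $4\|\mu\|^2\le E$ and that, for every $r$,
$$\omega^2\|Dr\|^2\le\|W^\top r\|^2\le2\omega^2\|Dr\|^2 .$$

Given a filter, denote the agents' last $m$ estimates when $w_{\mathrm{idle}}=0$ by $k_1(z^1)$ and $-k_2(z^2)$. Put $r=k_1-k_2-2\mu$. Then
\begin{equation}\label{est-regret}
\Reg=\|k_1-\mu\|^2+\|k_2+\mu\|^2-2r^\top W\zeta+\sum_{t\le m}\|\hat s_t\|^2 .
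\end{equation}

For the first claim, let each agent store its $m$ informative observations, ignore the others, output zero up to time $m$, and use $k_i=K$. For this filter (\ref{est-regret}) holds for all $w$. Using $-2r^\top W\zeta\le\|W^\top r\|^2+\|\zeta\|^2$ and Lemma \ref{lem-core}(a),
$$\Reg\le2J+4\|\mu\|^2+\|\zeta\|^2\le7E+\|\zeta\|^2\le42\|w\|^2 .$$

For the second claim, suppose a filter has level $\rho$. Given $z^1,z^2$, choose $w_{\mathrm{idle}}=0$, $a_j=\hat a_j$ for $j\le m$, and $\zeta=-\rho^{-2}W^\top r$. Equations (\ref{energy}) and (\ref{est-regret}) give
$$\|k_1-\mu\|^2+\|k_2+\mu\|^2+\rho^{-2}\|W^\top r\|^2\le\rho^2E/2 .$$
Hence $J\le\rho^4E+4\|\mu\|^2\le2\rho^4E$. If either agent has fewer than $m$ states, Lemmas \ref{lem-bu} and \ref{lem-core}(b) imply $\omega\le162\rho^4$. Taking $\omega=163\rho^4$ rules this out. $\blacksquare$

\subsection{Proof of Theorem \ref{thm-factor}}
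Completing the square gives $\Reg=\|\Delta(u-u_{nc})\|^2$, where $\Delta^*\Delta=I+\cF^*\cF$ and the clairvoyant control $u_{nc}$ is linear in $w$. A linear decentralized controller thus has regret $\|\sum_i\mathcal E_iw^i\|^2$, where the operator $\mathcal E_i$ depends only on the policy of agent $i$. For the optimal controller, $\|\mathcal E_i\|\le\gdec$.

Fix $\gamma>\gdec$, and let $\cF_i,\cG_i$ be the columns of $\cF,\cG$ belonging to agent $i$. The condition $\|\mathcal E_i\|<\gamma$ is feasible, and it says that for all $w^i\ne0$,
$$\|\cF_iu^i+\cG_iw^i\|^2+\|u^i\|^2<(w^i)^\top\left(\gamma^2I+\cG_i^*(I+\cF\cF^*)^{-1}\cG_i\right)w^i .$$
We now follow the reduction in \cite[proof of Theorem 4]{gh}, with $B_{w,t}$ replaced by its $i$th block column. It expresses the right side as $\|\Delta_iw^i\|^2$, where $\Delta_i$ and its inverse are causal and share an $n$-dimensional state. With $\Delta_iw^i$ as the disturbance, we have a strictly feasible full-information $H_\infty$ problem with $2n$ states. Such a problem has a solution which is a linear function of the current state and disturbance \cite[Theorem 9.5.1]{hsk}. Agent $i$ can simulate this state from $w^i$.

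If all agents do so, then $\Reg\le(\sum_i\gamma\|w^i\|)^2\le N\gamma^2\|w\|^2$. Let $\gamma\downarrow\gdec$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm-two}}
Set $\omega=600m$, $\kappa^2=1/6$, and $\beta_j=(1-\omega^{-4j})^{1/2}$. Let $s_0=s_1=0$ and, for $j=1,\ldots,m$,
\begin{align*}
s_{j+1}&=u^1_{j-1}+\beta_j(w^1_j+w^2_j),\\
s_{m+j+1}&=\omega^{2j+1}\Big(u^1_{m+j}-u^2_{m+j}-\kappa\alpha_j\sum_{l=1}^m\alpha_l(w^1_l-w^2_l)\Big).
\end{align*}
This is a decoupled system in which subsystem $i$ stores $u^i_{t-1}$, $u^i_{t-2}$, $w^i_{t-1}$, and the running sum of $\alpha_lw^i_l$.

Write $z^i=D^{-1}(w^i_1,\ldots,w^i_m)$, $p_j=(w^1_j+w^2_j)/\sqrt2$, and $q_j=(w^1_j-w^2_j)/\sqrt2$. Then
$$\sum_j(\omega^{-4j}p_j^2+q_j^2)=E/2.$$
For $w$ supported on times $1,\ldots,m$, denote the controls of agent $i$ at times $m+1,\ldots,2m$ by $\kappa k_i(z^i)$. Different coordinates of $s$ involve disjoint sets of controls, so the benchmark optimizes them separately. This gives
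\begin{equation}\label{two-regret}
\Reg=\sum_{j=1}^m(\sqrt2u^1_{j-1}+\beta_jp_j)^2+\kappa^2(J-J_*)+\|u_{\mathrm{idle}}\|^2 .
\end{equation}
Here $u_{\mathrm{idle}}$ lists the controls which do not affect $s$, and $J_*$ is the minimum of $J$ over the vectors $k_1,k_2$. The choice $k_1=M(z^1-z^2)$, $k_2=0$ shows that $0\le J_*\le E$.

Take $k_i=K$, set all other controls to zero, and ignore disturbances at other times. Then $\Reg\le\sum_j\beta_j^2p_j^2+E/2\le\|w\|^2$, so $\gdec\le1$.

Now suppose a controller has level $\sqrt{1+\tau}$, where $\tau=\omega^{-4m}$. For $w$ supported on times $1,\ldots,m$, define $R_0=0$ and
$$R_j=\sum_{l\le j}\left[(1+\tau)(p_l^2+q_l^2)-(\sqrt2u^1_{l-1}+\beta_lp_l)^2\right].$$
All terms in (\ref{two-regret}) are nonnegative, so stopping the disturbance after time $j$ shows that $R_j\ge0$. With $\nu=\sqrt2u^1_{j-1}$ and $\epsilon_j=(\tau+\omega^{-4j})^{1/2}$,
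$$R_j=R_{j-1}-\nu^2-2\beta_j\nu p_j+\epsilon_j^2p_j^2+(1+\tau)q_j^2 .$$
Neither $\nu$ nor $R_{j-1}$ depends on $(p_j,q_j)$. Nonnegativity for all $p_j$ at $q_j=0$ therefore forces $\beta_j|\nu|\le\epsilon_j\sqrt{R_{j-1}}$. It follows that
$$\sqrt{R_j}\le\sqrt{R_{j-1}}+\left(\epsilon_j^2p_j^2+(1+\tau)q_j^2\right)^{1/2}.$$
Since $\epsilon_j^2\le2\omega^{-4j}$ and $\tau\le1$, the Cauchy--Schwarz inequality gives $R_m\le mE$.

By (\ref{two-regret}), $\kappa^2(J-J_*)\le R_m$, so $J\le(6m+1)E$. As $81(6m+1)<\omega$, Lemmas \ref{lem-bu} and \ref{lem-core}(b) show that both agents have at least $m$ states. Hence $\gamma_{m-1}^2\ge1+\tau$. $\blacksquare$

\subsection{Proof of Theorems \ref{thm-exp} and \ref{thm-stable}(b)}
All constants in this proof are absolute. Let $g\in\{1,2\}$, and consider the complete rooted $g$-ary tree with $h$ levels. It has $m=h$ vertices if $g=1$ and $m=2^h-1$ if $g=2$. Let $e\in\R^m$ be the indicator of the root, and let $S_0=I$. For $l=1,\ldots,g$, let $(S_lb)_i$ be the value of $b$ at the $l$th child of vertex $i$, or zero if $i$ is a leaf. Then
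\begin{equation}\label{tree}
\|b\|^2=(e^\top b)^2+\sum_{l=1}^g\|S_lb\|^2 .
\end{equation}

\paragraph{The operators.}
For $u=(u_0,\ldots,u_g)$ and $y=(y_0,\ldots,y_g)$ in $(\R^m)^{g+1}$, where subscripts now index agents, define
\begin{align*}
Pu&=\big(e^\top u_0,\ (S_lu_0-u_l)_{l=1}^g,\ (u_0-u_l)_{l=1}^g\big),\\
Xy&=(e^\top y_0,0,0),\\
Ky&=(S_0y_0,\ldots,S_gy_g).
\end{align*}
The maps $P$ and $X$ take values in $\R^{1+2gm}$. Let $\Pi_0$ project this space onto its first $1+gm$ coordinates. For $l\ge1$, let $\Pi_l$ project it onto the coordinates occupied by $u_0-u_l$.

For $b\in\R^m$, let $V_0b=(b,\ldots,b)$. For $l\ge1$, let $V_lb$ have $S_lb$ in position $0$, $b$ in position $l$, and zeros elsewhere. With $Z=PK-X$, direct substitution gives
\begin{equation}\label{tests}
\Pi_jZV_j=0,\qquad j=0,\ldots,g .
\end{equation}

\paragraph{The agents and the cost.}
There are $2g+4$ agents:
\begin{itemize}
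\item for $l=0,\ldots,g$, a \textit{main} agent with disturbance $y_l$ and control $u_l$;
\item for $j=0,\ldots,g$, an agent with disturbance $b_j\in\R^m$ and control $p_j\in\R^{1+2gm}$;
\item an agent with disturbance $v\in\R^{1+2gm}$ and no control;
\item an agent with control $q$ and no disturbance.
\end{itemize}
Write $a=(y,b_0,\ldots,b_g)$, so that $w=(a,v)$, and define
$$Ya=y-\sum_{j=0}^gV_jb_j,\qquad F_1(u,p)=Pu+\sum_{j=0}^g(I-\Pi_j)p_j .$$
All of these operators have bounded norm. We can thus fix constants $\beta,\chi>0$ which make the right sides below positive definite, and take square factors $U,F_0$ with
$$U^\top U=I-\beta Y^\top Y,\qquad F_0F_0^\top=\chi I-\mathrm{diag}(0,F_1F_1^\top).$$
Put $\theta=\chi/(1+\chi)$. For $\kappa\in(0,1]$ to be chosen, the regulated signal is
$$s=\begin{bmatrix}Ua\\ F_1(u,p)+v-(\kappa/\theta)Xy\end{bmatrix}+F_0q .$$

\paragraph{The state-space model.}
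Number the vertices $1,\ldots,m$ in depth-first preorder. The coordinates of $a$ at vertex $i$ arrive at time $m-i$, and those of $u$ are applied at time $m+i-1$. Each row of $P$ involves one vertex or two adjacent vertices; attach it to the one with the larger number, say $i$. The corresponding coordinates of $p_j$ and $v$ occur at time $m+i-1$, and that of $s$ at time $m+i$.

Choose $U$ lower triangular in time, and delay its rows by one step. Choose $F_0$ lower triangular in the time order of $s$, and apply each coordinate of $q$ one step before the corresponding coordinate of $s$. The system is then strictly causal with horizon $2m+1$, and it has a bounded number of signal coordinates per timestep. Pad the signals with idle coordinates to make their dimensions constant. Idle controls only add to the regret, and we set idle disturbances to zero in the lower bound.

The matrices $Y^\top Y$, $F_1$, $F_1F_1^\top$ and $X$ only couple coordinates attached to vertices at distance at most two. At most $2h$ edges join $\{1,\ldots,i\}$ to its complement, since each such edge starts at $i$ or at an ancestor of $i$. As degrees are bounded, these matrices have cut rank $O(h)$. Triangular factors of a positive definite matrix inherit its cut rank, because
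$$(U^\top U)_{21}=U_{22}^\top U_{21},\qquad (F_0F_0^\top)_{21}=(F_0)_{21}(F_0)_{11}^\top$$
and the diagonal blocks are invertible. A one-step delay adds $O(1)$ to the cut rank. Realizing each agent's contribution to $s$ separately gives a decoupled system with $O(h)$ states.

If $g=1$, these matrices have bounded bandwidth, and so do their triangular factors. Each subsystem can then be taken to be a shift register of bounded length with bounded output matrices. The system has $O(1)$ states and is $(\Lambda,1/2)$-stable for an absolute $\Lambda$.

\paragraph{The regret.}
By construction $\cF\cF^*=\chi I$, so the benchmark cost is $(1-\theta)\|\cG w\|^2$. When $q=0$, expanding the squares gives
\begin{equation}\label{tree-regret}
\Reg-\theta\|w\|^2=2v^\top r-\theta\beta\|Ya\|^2+\psi,
\end{equation}
where $r=F_1(u,p)-\kappa Xy$ and
$$\psi=\|u\|^2+\|p\|^2+\|F_1(u,p)-(\kappa/\theta)Xy\|^2-(1-\theta)(\kappa/\theta)^2\|Xy\|^2\ \ge\ -C\kappa^2\|a\|^2 .$$

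Consider the controller $u=\kappa Ky$, $p_j=-\kappa ZV_jb_j$, $q=0$. It is decentralized, and it is causal because all of $a$ arrives before time $m$. By (\ref{tests}) it has $r=\kappa ZYa$, so
$$2v^\top r-\theta\beta\|Ya\|^2\le\frac{\kappa^2\|Z\|^2}{\theta\beta}\|v\|^2.$$
It also has $\psi\le C\kappa^2\|a\|^2$. Therefore $\gdec^2\le\theta+C_1\kappa^2$ for a constant $C_1$.

\paragraph{The lower bound.}
Suppose a controller has level $\gamma$, where $\gamma^2=\theta+(C_1+1)\kappa^2$. Its cost at $w=0$ must vanish. Hence every agent whose disturbance is zero applies zero control, and in particular $q=0$. Write the controls of the main agents as $u_l=\kappa k_l(y_l)$.

Fix $j\in\{0,\ldots,g\}$ and $b\in\R^m$. Take $y=V_jb$, $b_j=b$, and $b_l=0$ for $l\ne j$. Then $Ya=0$ and $p_l=0$ for $l\ne j$, so $\Pi_jr=\Pi_j(Pu-\kappa Xy)$. The vector $r$ does not depend on $v$, so we may choose $v$ parallel to $r$ with $\|v\|=\|a\|$. Equation (\ref{tree-regret}) gives
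$$2\|a\|\|r\|\le(2C_1+2+C)\kappa^2\|a\|^2,$$
and hence $\|r\|\le C_2\kappa^2\|b\|$. Put $\delta=C_2\kappa$. The cases $j=0$ and $j=l\ge1$ give, for all $b$,
$$\big(e^\top(k_0(b)-b)\big)^2+\sum_{l=1}^g\|S_lk_0(b)-k_l(b)\|^2\le\delta^2\|b\|^2,\qquad \|k_0(S_lb)-k_l(b)\|\le\delta\|b\| .$$

Let $\eta(b)=k_0(b)-b$, and observe that
$$S_l\eta(b)=[S_lk_0(b)-k_l(b)]+[k_l(b)-k_0(S_lb)]+\eta(S_lb).$$
Applying (\ref{tree}) to $\eta(b)$ and using the triangle inequality, we obtain
$$\|\eta(b)\|\le(1+\sqrt g)\,\delta\|b\|+\Big(\sum_{l=1}^g\|\eta(S_lb)\|^2\Big)^{1/2}.$$
If $b$ is supported on the top $i$ levels, then each $S_lb$ with $l\geq 1$ is supported on the top $i-1$. Since $\eta(0)=0$ and $\sum_{l\ge1}\|S_lb\|^2\le\|b\|^2$, induction gives $\|\eta(b)\|\le3i\delta\|b\|$ for such $b$.

Choose $\kappa=c_0/h$, where the constant $c_0$ is small enough that $3h\delta<1$ and $\theta+C_1\kappa^2\le1$. Then $\gdec\le1$, and $\|k_0(b)-b\|<\|b\|$ for all $b\ne0$. The latter rules out $k_0(b)=k_0(-b)$, so by Lemma \ref{lem-bu} main agent $0$ has at least $m$ states. Thus
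$$\gamma_{m-1}^2\ge\theta+(C_1+1)\kappa^2\ge\gdec^2+c_0^2/h^2 .$$
The case $g=2$ is Theorem \ref{thm-exp}. The case $g=1$, $h=d+1$ is Theorem \ref{thm-stable}(b). $\blacksquare$

\subsection{Proof of Theorem \ref{thm-stable}(a)}
Constants here depend only on $\Lambda$ and $\lambda$. For an operator $\mathcal X$, let $\mathcal X_\phi$ have blocks $e^{\mathrm i\phi(t-t')}\mathcal X_{tt'}$. This is a unitary conjugation, so it respects products, adjoints, inverses, norms and operator inequalities.

Call $\mathcal X$ \textit{smooth} if $\mathcal X_\phi$ and its first two derivatives in $\phi$ have norm at most a constant. The operators $\cF,\cG,\cH,\cL$ are smooth, because their $k$th block diagonals have norm at most $C\lambda^k$. Sums, products, adjoints and bounded inverses preserve smoothness. Hence the matrix $\mathcal O$ of the benchmark cost $w^\top\mathcal Ow$ is smooth in both settings.

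The zero algorithm shows that $\gdec\le C$, so $\cW=\gdec^2I+\mathcal O$ is smooth too. Let $\cK$ be an optimal linear algorithm. Its cost is at most $w^*\cW w$ for all complex $w$, and in particular $\|\cK\|\le C$. We do not assume that $\cK$ is smooth.

Draw $\phi\in[-\pi,\pi]$ from the Fej\'er--Korovkin density, which is proportional to
$$\Big|\sum_{k=0}^{\ell}\sin\frac{(k+1)\pi}{\ell+2}\,e^{\mathrm ik\phi}\Big|^2 .$$
This density is even, $\E e^{\mathrm ik\phi}=0$ for $|k|>\ell$, and $\E\cos\phi=\cos(\pi/(\ell+2))$. Since $\phi^2\le\frac{\pi^2}{2}(1-\cos\phi)$, we have $\E\phi^2\le C/\ell^2$. By Taylor's theorem, any function $f$ with bounded second derivative satisfies
\begin{equation}\label{taylor}
\|\E f(\phi)-f(0)\|\le C/\ell^2 .
\end{equation}
The algorithm $\bar\cK=\E\cK_\phi$ is real, causal and decentralized, and it uses only the current input and the last $\ell$ inputs. It remains to show that its cost is at most $w^\top\cW w+C/\ell^2$ for every real unit vector $w$.

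In estimation, let $w=(u,v)$ and $y=\cH u+v$. Apply the conjugated cost inequality to the disturbance $w_\phi=(u,y-\cH_\phi u)$. This gives
$$\|\cL_\phi u-\cK_\phi y\|^2\le w_\phi^*\cW_\phi w_\phi .$$
The right side has bounded second derivative. By Jensen's inequality and (\ref{taylor}),
$$\|(\E\cL_\phi)u-\bar\cK y\|^2\le w^\top\cW w+C/\ell^2.$$
Replacing $\E\cL_\phi$ by $\cL$ changes the left side by at most $C/\ell^2$, as required.

In control, put $u_\phi=\cK_\phi w$ and $s_\phi=\cF_\phi u_\phi+\cG_\phi w$, so that
\begin{equation}\label{conj}
\|u_\phi\|^2+\|s_\phi\|^2\le w^*\cW_\phi w .
\end{equation}
Let $\bar u=\bar\cK w$, $\bar s=\cF\bar u+\cG w$, and $V=\E\|u_\phi-\bar u\|^2$. The vector
$$\E s_\phi-\bar s=\E[(\cF_\phi-\cF)(u_\phi-\bar u)]+(\E\cF_\phi-\cF)\bar u+(\E\cG_\phi-\cG)w$$
has norm at most $C(\sqrt V/\ell+1/\ell^2)$, by Cauchy--Schwarz and (\ref{taylor}). We also have $\E\|u_\phi\|^2=\|\bar u\|^2+V$, $\E\|s_\phi\|^2\ge\|\E s_\phi\|^2$, and $\|\bar s\|\le C$. Averaging (\ref{conj}) therefore gives
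$$\|\bar u\|^2+\|\bar s\|^2\le w^\top\cW w+\frac C{\ell^2}+\frac{C\sqrt V}{\ell}-V .$$
The last two terms sum to at most $C^2/(4\ell^2)$. $\blacksquare$

\end{document}
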